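# The Tensor Orders That Admit Instance Optimal Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract:** For every $1\le p<\infty$, we determine the orders $m$ for which some system of $O(k\log(en/k))$ real tensor equations recovers every signal with an $\ell_p$ error bounded by a constant times its best $k$-term error. Let $r$ be the least odd integer with $r\ge p$. For signals of arbitrary sign, these orders are the even $m\ge r+1$ and, up to the unavoidable global sign, the odd $m\ge 2r+1$. For nonnegative signals they are the $m\ge p+1$. For every other order and $k\ge2$, the number of equations must grow like a power of $n$, whatever the tensor and the decoder. Thus Euclidean recovery of signed signals fails exactly at the orders $2$, $3$ and $5$. At the least admissible order in each of the three settings, we also prove that $k\log n$ equations are necessary, up to a constant, when $k\ge 3$ is at most a small power of $n$. The lower bounds rest on an exact symmetrization theorem for polynomial maps of degree less than $p$.

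**Key words:** *tensor equations, sparse tensor least squares problem, instance optimality, hard thresholding method, colorful Carathéodory theorem*

**Mathematics Subject Classification:** *15A69, 94A12, 41A46, 52A35*

## 1 Introduction

Compressed sensing recovers a signal $x\in\mathbb R^n$ from $l\ll n$ linear measurements $Ax$. Since signals are rarely exactly sparse, one asks for a decoder $\Delta$ such that

$$\|x-\Delta(Ax)\|_p\le C\sigma_k(x)_p\quad\text{for all }x,\qquad \sigma_k(x)_p:=\min_{\|z\|_0\le k}\|x-z\|_p, \tag{1.1}$$

where $\|z\|_0$ counts the nonzero entries of $z$. This property is called instance optimality. Cohen, Dahmen and DeVore [7] showed that it depends strongly on the norm. For $p=1$, $O(k\log(en/k))$ measurements suffice. For $p=2$, a fixed fraction of $n$ is necessary even when $k=1$. See also [12, Chapter 11].

A multilinear counterpart of $Ax=b$ is the system of tensor equations

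$$\mathscr Ax^{m-1}=b,\qquad (\mathscr Ax^{m-1})_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}, \tag{1.2}$$

where $\mathscr A$ is a real tensor of order $m\ge2$ and size $l\times n\times\cdots\times n$. Li, Luo and Chen [15] studied the associated problem

$$\min\{\|\mathscr Ax^{m-1}-b\|_2^2:\ \|x\|_0\le k\} \tag{1.3}$$

for $l=n$. Deng and Huang [9] allowed $l<n$ and proposed (1.3) as a generalization of compressed sensing. They linearized the equations by taking entrywise powers of $x$, and proved linear convergence of two thresholding methods under a restricted isometry condition and a Lipschitz-type condition. This raises a basic question about the model: which guarantees can a few tensor equations provide that a few linear equations cannot?

Nonlinear sensing has been studied from several other directions. Instance optimality is known for phaseless measurements in $\ell_1$ [13], and Chen and Maleki [6] develop it for a range of prescribed observation models. For encoders that need only be Lipschitz, the obstruction in $\ell_2$ disappears [8, Section 6.2]. These works do not give lower bounds against all tensors of a given order.

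In this paper, we determine the orders at which (1.1) can be achieved with logarithmically many equations per nonzero entry. A tensor of odd order cannot distinguish $x$ from $-x$, so one must either restrict to nonnegative vectors, as in [9], or ignore the global sign. We therefore consider three settings. Each has a signal set $X$, an error $\rho$, an integer $r$ and a critical order $m_*$.

| Setting | Orders | $X$ | $\rho(x,z)$ | $r$ | $m_*$ |
|---|---|---|---|---|---|
| (N) | all $m$ | $\mathbb R^n_+$ | $\Vert x-z\Vert_p$ | $\lceil p\rceil$ | $r+1$ |
| (E) | even $m$ | $\mathbb R^n$ | $\Vert x-z\Vert_p$ | least odd integer $\ge p$ | $r+1$ |
| (O) | odd $m$ | $\mathbb R^n$ | $\min_\pm\Vert x\pm z\Vert_p$ | least odd integer $\ge p$ | $2r+1$ |

We call $\mathscr A$ *$(k,p,C)$-instance optimal* if some map $\Delta:\mathbb R^l\to\mathbb R^n$ satisfies

$$\rho\big(x,\Delta(\mathscr Ax^{m-1})\big)\le C\sigma_k(x)_p\qquad\text{for all }x\in X. \tag{1.4}$$

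No regularity is required of $\Delta$, and no bound is placed on the entries of $\mathscr A$.

**Theorem 1.1.** *Let $1\le p<\infty$, $C\ge1$ and $1\le k\le n$. The following hold in each of the three settings.*

*(i) If $m\ge m_*$, there is a $(k,p,73)$-instance optimal tensor of order $m$ with $l\le C_0k\log(en/k)$, where $C_0$ is an absolute constant.*

*(ii) If $m<m_*$ and $k\ge2$, every $(k,p,C)$-instance optimal tensor of order $m$ has*
$$l\ge \frac{n^{c}}{16(2C)^p},$$
*where $c>0$ depends only on $m$ and $p$.*

*(iii) There are positive constants $\gamma(p)$, $c(p,C)$ and $n_0(p,C)$ such that, if $m=m_*$, $n\ge n_0$ and $3\le k\le n^\gamma$, every $(k,p,C)$-instance optimal tensor of order $m$ has $l\ge ck\log n$.*

For $p=2$ the critical orders in (N), (E) and (O) are $3$, $4$ and $7$. Fourth-order tensors therefore overcome the barrier of [7], whereas fifth-order tensors cannot give logarithmic compression of signed signals.

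Part (i) is elementary. It combines the substitution of [9], which is the Mazur map of Banach space theory, with iterative hard thresholding [3].

The main work is in (ii) and (iii). For an arbitrary tensor, we must find two distant, nearly sparse signals with exactly equal measurements. There are two classical kinds of results in this direction.

- Polynomials vanish, or take a simple form, on suitable subspaces. This goes back to Brauer [4] and Birch [2]; see Dol'nikov and Karasev [10] and Lampert, Snowden and Ziegler [14]. These results are exact, but the vectors they produce need not be nearly sparse.
- Continuous polynomials of degree less than $p$ on $\ell_p$ are weakly sequentially continuous [17], and polynomials become approximately symmetric on suitable subspaces [16]. These results give approximate equalities, which do not constrain a decoder that receives exact data.

Theorem 5.2 gives exact equalities on nearly sparse vectors, with polynomial bounds. Its proof follows the Brauer–Birch scheme of induction on the degree. It also uses an averaging step, related to the one in [10], which applies the colorful Carathéodory theorem to group orbits as in Sarkaria's proof of Tverberg's theorem [18]. The two additional ingredients are a version of that theorem with one dominant coefficient, and a bounded number of sweeps that symmetrize all mixed terms, including those of even degree.

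Section 2 collects notation and auxiliary results. Sections 3 and 4 give the tensors and the decoder for part (i). Section 5 proves the symmetrization theorem, Section 6 derives the lower bounds, and Section 7 contains concluding remarks.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ denotes the Euclidean norm. The notation $\|x\|_q$ and $\sigma_k(x)_q$ is also used for $0<q<1$, in which case $\|\cdot\|_q^q$ is subadditive. For $S\subseteq[n]$, the vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere, and $\mathbf 1_S$ is the indicator vector of $S$. We put $x^{[w]}=(x_1^w,\dots,x_n^w)^\top$ and

$$\psi_w(y)_i=\operatorname{sign}(y_i)|y_i|^{1/w}.$$

The operator $\mathcal H_j$ keeps $j$ entries of largest modulus, with ties broken by index, and sets the others to zero. It is the identity if $j\ge n$. The maps $x\mapsto\mathscr Ax^{m-1}$ are exactly the homogeneous polynomial maps of degree $m-1$.

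**Definition 2.1** ([5])**.** The restricted isometry constant $\delta_j$ of a matrix $M$ is the least $\delta\ge0$ such that $\big|\|My\|^2-\|y\|^2\big|\le\delta\|y\|^2$ whenever $\|y\|_0\le j$.

**Lemma 2.2** ([12, Chapters 6 and 9])**.** *If $|T\cup\operatorname{supp}y|\le j$, then, for every $\xi$,*
$$\|((I-M^\top M)y)_T\|\le\delta_j\|y\|,\qquad \|(M^\top\xi)_T\|\le\sqrt{1+\delta_j}\,\|\xi\|.$$
*For $1\le k\le n$, there is a matrix $M\in\mathbb R^{l_0\times n}$ with $\delta_{6k}\le1/4$ and $l_0=O(k\log(en/k))$.*

The next result is the colorful Carathéodory theorem.

**Lemma 2.3** (Bárány [1])**.** *Let $Z_1,\dots,Z_{L+1}\subset\mathbb R^L$ be finite sets, each containing $0$ in its convex hull. Then there are $z_i\in Z_i$ such that $0\in\operatorname{conv}\{z_1,\dots,z_{L+1}\}$.*

Since $\rho$ satisfies the triangle inequality, (1.4) has the following consequence.

**Lemma 2.4.** *If $\mathscr A$ is $(k,p,C)$-instance optimal, $x,z\in X$ and $\mathscr Ax^{m-1}=\mathscr Az^{m-1}$, then*
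$$\rho(x,z)^p\le(2C)^p\max\{\sigma_k(x)_p^p,\ \sigma_k(z)_p^p\}.$$

We also need a lower bound for matrices. It follows from the volume argument of [11], which we include.

**Lemma 2.5.** *Let $0<q\le1$, $\Gamma\ge1$, $1\le j<s$ and $N\in\mathbb R^{l\times s}$. If $\|y\|_q^q\le\Gamma\sigma_{2j}(y)_q^q$ for all $y\in\ker N$, then*
$$l\ge\frac{qj\log(s/(4j))}{2\log(4\Gamma+5)}.$$

*Proof.* By [12, Lemma 10.12], there is a family of at least $(s/(4j))^{j/2}$ subsets of $[s]$, each of size $j$, whose pairwise intersections have fewer than $j/2$ elements. Put $\beta=j/(4\Gamma+4)$ and $B=\{y:\|y\|_q^q\le\beta\}$.

Suppose that $N(\mathbf 1_S+B)$ meets $N(\mathbf 1_T+B)$ for distinct members $S,T$. Then $\ker N$ contains a vector $\mathbf 1_S-\mathbf 1_T+v$ with $\|v\|_q^q\le2\beta$. The hypothesis gives $j-2\beta\le2\Gamma\beta$, that is, $j\le j/2$. Hence these translates of $NB$ are disjoint.

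All of them lie in $(4\Gamma+5)^{1/q}NB$. Comparing volumes in the range of $N$ gives $(s/(4j))^{j/2}\le(4\Gamma+5)^{l/q}$. □

## 3 Algorithm Design

Assume that $m\ge m_*$, and fix a matrix $M\in\mathbb R^{l_0\times n}$ as in the last assertion of Lemma 2.2. Put $w=m-1$ in (N) and (E), and $w=r$ in (O). In every case,

$$w\ge p,\qquad \psi_w(x^{[w]})=x\quad\text{for all }x\in X.$$

The idea is that the $w$-th power turns a tail that is small in $\ell_p$ into one that is small in $\ell_1$, where linear measurements work well.

In (N) and (E), we use the tensor defined by

$$\mathscr Ax^{m-1}=Mx^{[w]}. \tag{3.1}$$

In the terminology of [9], this is the row diagonal tensor with majorization matrix $M$.

In (O), such a tensor would lose the sign of each entry. For $u\in\mathbb R^{l_0}$, let $u*u\in\mathbb R^{2l_0-1}$ be the coefficient vector of the polynomial $(\sum_iu_i\zeta^{i-1})^2$. We define

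$$\mathscr Ax^{m-1}=\Big(\|x\|^{m-1},\ \|x\|^{m-1-2w}\,(Mx^{[w]})*(Mx^{[w]})\Big)\in\mathbb R^{2l_0}. \tag{3.2}$$

Both exponents of $\|x\|$ are nonnegative even integers, so every component is a form of degree $m-1$.

The vector $u*u$ determines $u$ up to sign. Indeed, its first nonzero entry determines the first nonzero entry of $u$ by a square root, and the remaining entries follow by a triangular recursion.

**Algorithm 3.1.** Input $b\in\mathbb R^l$.

**Step 1:** In (N) and (E), put $u=b$. In (O), write $b=(b_1,b')$ as in (3.2). If $b_1=0$, put $u=0$. Otherwise solve $u*u=b_1^{-(m-1-2w)/(m-1)}b'$, taking the first nonzero entry of $u$, if any, to be positive.

**Step 2:** Put $y^{(0)}=0$, and for $j\ge0$ compute
$$y^{(j+1)}=\mathcal H_{2k}\big(y^{(j)}+M^\top(u-My^{(j)})\big).$$

**Step 3:** Output the iterates $x^{(j)}=\psi_w(y^{(j)})$.

## 4 Convergence Analysis

The following estimate includes a perturbation $\eta$, which represents measurement noise in (N) and (E).

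**Theorem 4.1.** *Let $M$ and $w$ be as in Section 3. If $x\in X$ and $u=Mx^{[w]}+\eta$, then for all $j\ge0$,*
$$\|x-x^{(j)}\|_p\le73\,\sigma_k(x)_p+8k^{\frac1p-\frac1{2w}}\Big(2^{-j}\|x^{[w]}\|+5\|\eta\|\Big)^{1/w}. \tag{4.1}$$

*Proof.* Put $y=x^{[w]}$ and $\theta=k^{-1/p}\sigma_k(x)_p$. Let $S$ index the $\min\{2k,n\}$ entries of $x$ of largest modulus. For $i\notin S$ we have $|x_i|\le\theta$. Since $w\ge p$,
$$\|y_{S^c}\|_\infty\le\theta^w,\qquad\|y_{S^c}\|_1\le k\theta^w.$$
Split $S^c$ into successive groups $S_1,S_2,\dots$ of $2k$ indices, in order of decreasing modulus; the last group may be smaller. Then $\|y_{S_1}\|\le\sqrt k\,\theta^w$ and $\|y_{S_{i+1}}\|\le\|y_{S_i}\|_1/\sqrt{2k}$. Hence $\xi:=u-My_S$ satisfies

$$\|\xi\|\le\sqrt{5/4}\,(1+2^{-1/2})\sqrt k\,\theta^w+\|\eta\|\le2\sqrt k\,\theta^w+\|\eta\|. \tag{4.2}$$

Let $a=y^{(j)}+M^\top(u-My^{(j)})$ and $T=S\cup\operatorname{supp}y^{(j+1)}$. The vector $y^{(j+1)}$ is at least as close to $a$ as $y_S$ is, and both vanish outside $T$. Therefore $\|y^{(j+1)}-y_S\|\le2\|(a-y_S)_T\|$. Since
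$$a-y_S=(I-M^\top M)(y^{(j)}-y_S)+M^\top\xi,$$
Lemma 2.2 gives $\|y^{(j+1)}-y_S\|\le\frac12\|y^{(j)}-y_S\|+\sqrt5\,\|\xi\|$. By induction and (4.2),

$$\|y^{(j)}-y_S\|\le2^{-j}\|y\|+2\sqrt5\,\|\xi\|\le2^{-j}\|y\|+9\sqrt k\,\theta^w+5\|\eta\|. \tag{4.3}$$

For real numbers $t,t'$ we have $|\psi_w(t)-\psi_w(t')|\le2|t-t'|^{1/w}$. The vector $x^{(j)}-x_S$ has at most $4k$ nonzero entries, so Hölder's inequality gives
$$\|x^{(j)}-x_S\|_p\le(4k)^{\frac1p-\frac1{2w}}\|x^{(j)}-x_S\|_{2w}\le8k^{\frac1p-\frac1{2w}}\|y^{(j)}-y_S\|^{1/w}.$$
Insert (4.3) and use the subadditivity of $t\mapsto t^{1/w}$. The term $9\sqrt k\,\theta^w$ contributes at most $72\,\sigma_k(x)_p$. Adding $\|x-x_S\|_p\le\sigma_k(x)_p$ proves (4.1). □

*Proof of Theorem 1.1(i).* For $b=\mathscr Ax^{m-1}$, Step 1 returns $u=Mx^{[w]}$, possibly with $x$ replaced by $-x$ in (O). By (4.1) with $\eta=0$, the sequence $x^{(j)}$ is bounded. It depends only on $b$. Taking one of its cluster points as $\Delta(b)$ gives (1.4) with $C=73$ and $l\le2l_0$. □

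**Remark 4.2.** For the tensor (3.1), the least squares model itself is such a decoder. Let $\hat x\in X$ solve (1.3) over $X$, with sparsity $2k$. Comparison with $x_S$ gives $\|M(\hat x^{[w]}-y_S)\|\le2\|\xi\|$, so $\|\hat x^{[w]}-y_S\|\le4\|\xi\|/\sqrt3$. Thus $\hat x$ satisfies (4.1) without the term containing $2^{-j}$.

## 5 Symmetrization of Polynomial Maps

Fix $1\le p<\infty$. The results of this section hold in two modes, with the same proofs. In the *nonnegative mode*, $G_D$ is the group of $D\times D$ permutation matrices. In the *signed mode*, it is the group of signed permutation matrices.

A polynomial map $F$ on $\mathbb R^D$ is *invariant* if $F(gu)=F(u)$ for all $g\in G_D$. Every invariant form is a combination of monomial symmetric polynomials. Hence

$$\text{the invariant forms of degree }j\text{ span a space of dimension at most }2^j. \tag{5.1}$$

It will be essential that this bound does not depend on $D$.

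**Definition 5.1.** A matrix $V$ is *$\varepsilon$-peaked* if its columns have pairwise disjoint supports, and each column $v$ has an entry of modulus $1$ and satisfies $\|v\|_p^p\le2^\varepsilon$. In the nonnegative mode, we also require $V\ge0$ entrywise.

A block diagonal matrix with $\varepsilon$-peaked blocks is $\varepsilon$-peaked. If $V$ has disjointly supported columns $v_i$, then $\|Vu\|_p^p=\sum_i|u_i|^p\|v_i\|_p^p$. It follows that the product of an $\varepsilon$-peaked and an $\varepsilon'$-peaked matrix is $(\varepsilon+\varepsilon')$-peaked. For $0<\varepsilon\le1$ we have $2^\varepsilon\le1+\varepsilon$, so every $\varepsilon$-peaked $V$ satisfies

$$\|Vu\|_p\ge\|u\|_p,\qquad\sigma_k(Vu)_p^p\le\sigma_k(u)_p^p+\varepsilon\|u\|_p^p. \tag{5.2}$$

From now on $0<\varepsilon\le1$. We say that $n$ is *polynomially large* in parameters $a_1,\dots,a_j\ge1$ if
$$n\ge(2a_1\cdots a_j)^\kappa$$
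for a sufficiently large $\kappa$ that depends only on $p$ and the degrees involved. Such requirements can be composed any number of times bounded in terms of the degrees.

**Theorem 5.2.** *Let $h$ be an integer with $0\le h<p$, and let $f:\mathbb R^n\to\mathbb R^L$ be a polynomial map of degree at most $h$. If $n$ is polynomially large in $L,D,1/\varepsilon$, then there is an $\varepsilon$-peaked $V\in\mathbb R^{n\times D}$ such that $u\mapsto f(Vu)$ is invariant.*

We prepare the proof with two lemmas. The first produces a colorful linear dependence with one dominant coefficient.

**Lemma 5.3.** *Let $K,L$ be positive integers and $s=(KL+1)(L+1)$. Let $Z_1,\dots,Z_s\subset\mathbb R^L$ be finite sets, each containing $0$ in its convex hull. Then there are $z_b\in Z_b$ and $\lambda_b\ge0$ with $\sum_b\lambda_bz_b=0$, such that one $\lambda_b$ equals $1$ and all the others are at most $1/K$.*

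*Proof.* Partition $[s]$ into $KL+1$ groups $B_j$ of size $L+1$. Apply Lemma 2.3 in each group and divide by the largest coefficient. This gives $z_b\in Z_b$, $\mu_b\in[0,1]$ and $b_j\in B_j$ with
$$\sum_{b\in B_j}\mu_bz_b=0,\qquad\mu_{b_j}=1.$$
Put $a_j=z_{b_j}$. For every real $\tau$, the vector $\tau a_j$ is a combination of the $z_b$, $b\in B_j$, with coefficients in $[0,|\tau|]$. For $\tau<0$ this follows from the displayed relation.

Every finite family in $\mathbb R^L$ has a subfamily of at most $L$ vectors that represents each member with coefficients in $[-1,1]$. To see this, choose from the family a basis of its span with maximal absolute determinant, and use Cramer's rule. If the span is zero, take the empty subfamily.

Remove such a subfamily from $(a_j)$, and repeat on the remaining family, $K$ times in all. Some index $j_0$ is never removed. The vector $a_{j_0}$ then has $K$ representations on disjoint sets of indices. Averaging them gives
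$$a_{j_0}+\sum_{j\ne j_0}\tau_ja_j=0,\qquad|\tau_j|\le1/K.$$
Put $\lambda_{b_{j_0}}=1$ and $\lambda_b=0$ on the rest of $B_{j_0}$. For $j\ne j_0$, express $\tau_ja_j$ within $B_j$ as above. □

For a polynomial map $F$ in blocks of variables $t_1,\dots,t_s$, let $F_\alpha$ denote its part that is homogeneous of degree $\alpha_b$ in $t_b$ for each $b$. We say that $F_\alpha$ is *invariant in block $b$* if it is invariant in $t_b$ for all values of the other blocks. This is automatic when $\alpha_b=0$.

**Lemma 5.4.** *Suppose that Theorem 5.2 holds for a given $h$. Let $f:\mathbb R^n\to\mathbb R^L$ have degree at most $d$, where $d\ge1$. If $n$ is polynomially large in $L,s,D,1/\varepsilon$, then there is an $\varepsilon$-peaked $V\in\mathbb R^{n\times sD}$ such that $F(t)=f(Vt)$, $t\in(\mathbb R^D)^s$, has the following property. Whenever at most one entry of $\alpha$ exceeds $h$, the part $F_\alpha$ is invariant in every block $b$ with $\alpha_b\le h$.*

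*Proof.* Put $\varepsilon'=\varepsilon/(2d)$. We first describe a *forward sweep*.

Let $P:(\mathbb R^E)^s\to\mathbb R^L$ have degree at most $d$, and let $E$ be polynomially large in $L,s,E',1/\varepsilon$. We claim that there are $\varepsilon'$-peaked matrices $W_1,\dots,W_s\in\mathbb R^{E\times E'}$ such that
$$P'(u_1,\dots,u_s)=P(W_1u_1,\dots,W_su_s)$$
satisfies the following for all $\alpha$ and $b$ with $\alpha_b\le h$:

(a) If $P_\alpha$ is invariant in block $b$, then so is $P'_\alpha$.

(b) If $P_\alpha$ is invariant in every block $c>b$, then $P'_\alpha$ is invariant in block $b$.

Choose the matrices in increasing order of $b$. Suppose that $W_1,\dots,W_{b-1}$ have been chosen. Consider each $\alpha$ with $\alpha_b\le h$ that satisfies the hypothesis of (b). Each of the $L$ components of
$$P_\alpha(W_1u_1,\dots,W_{b-1}u_{b-1},t_b,\dots,t_s)$$
has an expansion

$$\sum_{\mu,\pi}\mu(u_1,\dots,u_{b-1})\,\phi_{\mu,\pi}(t_b)\prod_{c>b}\pi_c(t_c). \tag{5.3}$$

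Here $\mu$ ranges over the monomials of multidegree $(\alpha_1,\dots,\alpha_{b-1})$, and $\pi_c$ ranges over a basis of the invariant forms of degree $\alpha_c$. The coefficients $\phi_{\mu,\pi}$ are forms of degree $\alpha_b\le h$.

There are at most $(s+1)^d$ choices of $\alpha$ and at most $(E')^d$ choices of $\mu$. By (5.1), there are at most $2^d$ choices of $\pi$. List all the resulting forms $\phi_{\mu,\pi}$, together with bases of the invariant forms on $\mathbb R^E$ of degrees at most $h$. The list has at most
$$L\big(2(s+1)E'\big)^d+2^{h+1}$$
members, a number independent of $E$. Theorem 5.2 therefore gives an $\varepsilon'$-peaked $W_b\in\mathbb R^{E\times E'}$ whose composition with every listed form is invariant.

Substitutions within blocks preserve multidegrees, and substitutions in other blocks do not affect invariance in block $b$. Thus (5.3) proves (b). For (a), expand $P_\alpha$ in a basis of the invariant forms of degree $\alpha_b$ in $t_b$. These forms are on the list, so they remain invariant after composition with $W_b$. This proves the claim.

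A *backward sweep* is the same construction with the order of the blocks reversed.

Now put $E_{2d}=D$ and choose $E_{2d-1},\dots,E_0$ successively, so that a sweep can reduce the block dimension from $E_{j-1}$ to $E_j$. There are only $2d$ steps, so $sE_0\le n$ when $n$ is polynomially large in $L,s,D,1/\varepsilon$. Restrict $f$ to its first $sE_0$ variables. Perform $d$ forward sweeps and then $d$ backward sweeps. The resulting substitution $V$ is $\varepsilon$-peaked.

Let $\alpha$ have at most one entry exceeding $h$. Denote its position by $b_0$, with $b_0=0$ if there is none. At most $d$ indices $b>b_0$ have $\alpha_b>0$. By (a), (b) and induction, after $j$ forward sweeps the part of multidegree $\alpha$ is invariant in the $j$ largest of these blocks, or in all of them if there are fewer than $j$. After $d$ sweeps, it is invariant in every block $b>b_0$. The backward sweeps preserve this by (a), and in the same way give invariance in every block $b<b_0$. □

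*Proof of Theorem 5.2.* We use induction on $h$. For $h=0$, take $D$ coordinate vectors as the columns of $V$.

Let $1\le h<p$. Put $\Lambda=LD^h$, and let $K$ be the least positive integer such that

$$4\Lambda^2K^{1-p/h}\le\varepsilon/3. \tag{5.4}$$

This is where $h<p$ is used. Put $s=(K\Lambda+1)(\Lambda+1)\le4K\Lambda^2$. Both $K$ and $s$ are bounded by a power of $2LD/\varepsilon$ whose exponent depends only on $p$ and $h$.

By the induction hypothesis, Lemma 5.4 applies with $h-1$ in place of $h$ and with $d=h$. It gives an $(\varepsilon/2)$-peaked $U\in\mathbb R^{n\times sD}$ such that

$$f(Ut)=\sum_{b=1}^sF_b(t_b)+\Phi(t_1,\dots,t_s), \tag{5.5}$$

where each $F_b$ is homogeneous of degree $h$ and $\Phi$ is invariant in every block. Indeed, a multidegree with an entry exceeding $h-1$ has no other nonzero entry.

Let $\bar F_b=|G_D|^{-1}\sum_{g\in G_D}F_b\circ g$, which is invariant, and put
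$$Z_b=\{F_b\circ g-\bar F_b:\ g\in G_D\}.$$
These sets lie in the space of homogeneous maps $\mathbb R^D\to\mathbb R^L$ of degree $h$, whose dimension is at most $\Lambda$. Each contains $0$ in its convex hull. Lemma 5.3 gives $g_b\in G_D$ and $\lambda_b\ge0$ with
$$\sum_b\lambda_bF_b\circ g_b=\sum_b\lambda_b\bar F_b,$$
where one $\lambda_b$ equals $1$ and the others are at most $1/K$.

Define $W\in\mathbb R^{sD\times D}$ by $Wu=(\lambda_1^{1/h}g_1u,\dots,\lambda_s^{1/h}g_su)$. Its columns have disjoint supports, and each has an entry of modulus $1$. By (5.4), the $p$-th power of the $\ell_p$ norm of each column is
$$\sum_b\lambda_b^{p/h}\le1+sK^{-p/h}\le1+\varepsilon/3\le2^{\varepsilon/2}.$$
Also $W\ge0$ in the nonnegative mode. Hence $V=UW$ is $\varepsilon$-peaked. Finally, (5.5) gives
$$f(Vu)=\sum_b\lambda_b\bar F_b(u)+\Phi(\lambda_1^{1/h}u,\dots,\lambda_s^{1/h}u),$$
which is invariant. □

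## 6 Lower Bounds

Throughout this section, $f(x)=\mathscr Ax^{m-1}$, and $h=\lceil p\rceil-1$ is the largest integer less than $p$. Theorem 5.2 and Lemma 5.4 both hold for this $h$. We use the nonnegative mode in (N), and the signed mode in (E) and (O).

In (N) we have $r=h+1$. In (E) and (O), every odd integer less than $r$ is at most $h$. Moreover, $-I\in G_D$ in the signed mode, so a part that is invariant in a block of odd degree must vanish. In (E) and (O), the map $F$ of Lemma 5.4 therefore satisfies

$$F_\alpha=0\quad\text{if }\alpha\text{ has at most one entry exceeding }h\text{ and has an odd entry less than }r. \tag{6.1}$$

When there are only two blocks, the second condition in (6.1) implies the first.

We begin with the orders below $m_*$.

*Proof of Theorem 1.1(ii).* Put $\varepsilon=\frac14(2C)^{-p}$, and suppose that $n\ge(4l/\varepsilon)^\kappa$ for a sufficiently large $\kappa=\kappa(m,p)$.

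In (N) and (E), the inequality $m<m_*$ implies $m-1\le h$. Theorem 5.2 with $D=2$ gives an $\varepsilon$-peaked matrix whose columns $x,z\in X$ satisfy $f(x)=f(z)$.

In (O), the degree $m-1$ is even and at most $2r-2$. Apply Lemma 5.4 with $s=2$ and $D=1$, and call the columns $v_1,v_2$. Let $\alpha_1+\alpha_2=m-1$ with $\alpha_2$ odd. Then both entries are odd, and the smaller one is less than $r$. Hence $F_\alpha=0$ by (6.1). It follows that $x=v_1+v_2$ and $z=v_1-v_2$ satisfy $f(x)=f(z)$.

In all three settings, (5.2) and $k\ge2$ give
$$\rho(x,z)\ge1,\qquad\max\{\sigma_k(x)_p^p,\ \sigma_k(z)_p^p\}\le2\varepsilon.$$
Lemma 2.4 now yields $1\le2\varepsilon(2C)^p=1/2$, a contradiction. Therefore $n<(16(2C)^pl)^\kappa$, which proves the assertion with $c=1/\kappa$. □

At the critical order, the same method finds an exactly linear problem inside every system of tensor equations.

**Theorem 6.1.** *Let $m=m_*$ and $q=p/r\le1$. If $n$ is polynomially large in $l,s,1/\varepsilon$, then there is a matrix $N\in\mathbb R^{l\times s}$ with the following property. For every $y\in\ker N$ with $\|y\|_q=1$, there are $x,z\in X$ such that $f(x)=f(z)$, $\rho(x,z)\ge1$ and, for all $k\ge1$,*

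$$\max\{\sigma_k(x)_p^p,\ \sigma_k(z)_p^p\}\le\sigma_{k-1}(y)_q^q+2\varepsilon. \tag{6.2}$$

*Proof.* *Setting (N).* The degree is $r=h+1$. Lemma 5.4 with $D=2$ gives a nonnegative $\varepsilon$-peaked $V$ such that
$$f(Vt)=\sum_{b=1}^sF_b(t_b)+\Phi(t),$$
where each $F_b$ is homogeneous of degree $r$ and $\Phi$ is invariant in every block. Let the $b$-th column of $N$ be $F_b(1,0)-F_b(0,1)$.

Given $y$, put $t_b=(y_b^{1/r},0)$ if $y_b\ge0$, and $t_b=(0,|y_b|^{1/r})$ otherwise. Obtain $t'$ by exchanging the two entries in each block. Then $x=Vt$ and $z=Vt'$ are nonnegative, and
$$f(x)-f(z)=Ny=0.$$
We have $\|t\|_p=\|t'\|_p=1$, $\|t-t'\|_p^p=2$ and $\sigma_k(t)_p^p=\sigma_k(t')_p^p=\sigma_k(y)_q^q$. The remaining assertions follow from (5.2).

*Setting (E).* The degree is $r$. Apply Lemma 5.4 with $D=1$, and consider a multidegree $\alpha$ with sum $r$ and at least two nonzero entries. Then $r\ge3$, and some entry is odd and less than $r$. Since $h\ge r-2$, two entries exceeding $h$ would have sum at least $2r-2>r$. Thus (6.1) applies, and only pure powers remain:

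$$f(Vt)=Nt^{[r]}\qquad\text{for all }t\in\mathbb R^s, \tag{6.3}$$

for some $N\in\mathbb R^{l\times s}$. Given $y$, put $t=\psi_r(y)$, $x=Vt$ and $z=0$. Then $f(x)=Ny=0=f(z)$. Since $\|t\|_p=1$ and $\sigma_k(t)_p^p=\sigma_k(y)_q^q$, (5.2) gives the other assertions.

*Setting (O).* The degree is $2r$. Choose $D$, bounded by a fixed power of $2ls/\varepsilon$, so large that the argument for (6.3) applies to homogeneous maps $\mathbb R^D\to\mathbb R^l$ of degree $r$, with $\varepsilon/2$ in place of $\varepsilon$.

Apply Lemma 5.4 with two blocks of dimension $D$, obtaining an $(\varepsilon/2)$-peaked $U$ and $F=f\circ U$. By (6.1), the only part of $F$ that can be nonzero and odd in the second block is $F_{(r,r)}$. Let $\mathbf e_1$ be the first coordinate vector of $\mathbb R^D$. By the choice of $D$, there are an $(\varepsilon/2)$-peaked $W\in\mathbb R^{D\times s}$ and a matrix $N$ with
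$$F_{(r,r)}(\mathbf e_1,Wt)=Nt^{[r]}.$$
The matrix $V=U\operatorname{diag}(\mathbf e_1,W)\in\mathbb R^{n\times(1+s)}$ is $\varepsilon$-peaked, and
$$f(V(1,t))-f(V(1,-t))=2Nt^{[r]}.$$
Put $t=\psi_r(y)$, $x=V(1,t)$ and $z=V(1,-t)$. Then $f(x)=f(z)$, and both $\|x-z\|_p$ and $\|x+z\|_p$ are at least $2$. Finally, $\|(1,\pm t)\|_p^p=2$ and $\sigma_k((1,\pm t))_p^p\le\sigma_{k-1}(y)_q^q$, so (5.2) gives (6.2). □

*Proof of Theorem 1.1(iii).* Let $\kappa\ge1$ be the exponent implicit in Theorem 6.1, which depends only on $p$. Put
$$\gamma=\frac1{8\kappa},\qquad s=\lceil n^{2\gamma}\rceil,\qquad\varepsilon=\tfrac14(2C)^{-p}.$$
If $l>n^{2\gamma}$, then $l\ge kn^\gamma\ge k\log n$ for large $n$, and we are done. Otherwise,
$$(2ls/\varepsilon)^\kappa\le(4/\varepsilon)^\kappa n^{1/2}\le n$$
for $n\ge n_0(p,C)$, so Theorem 6.1 applies. Together with Lemma 2.4, it gives
$$1\le(2C)^p\sigma_{k-1}(y)_q^q+\tfrac12$$
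for every $y\in\ker N$ with $\|y\|_q=1$.

By homogeneity, $N$ satisfies the hypothesis of Lemma 2.5 with $\Gamma=2(2C)^p$ and $j=\lfloor(k-1)/2\rfloor$. Since $3\le k\le n^\gamma$, we have $j\ge k/4$ and $s/(4j)\ge n^\gamma/2$. Hence, for large $n$,
$$l\ge\frac{qk\log(n^\gamma/2)}{8\log(4\Gamma+5)}\ge c(p,C)\,k\log n.\qquad\square$$

**Remark 6.2.** Adding terms of lower degree does not reduce the required degree in (N) or (E). On $\mathbb R^n_+$, the proof of (ii) applies unchanged to every polynomial map of degree less than $p$. On $\mathbb R^n$, let $f$ have degree less than the least odd integer $r\ge p$. Its odd part has degree at most $h$. Theorem 5.2 with $D=1$ then gives a peaked column $v$ with $f(v)=f(-v)$, and the same lower bound follows for the error $\|x-z\|_p$.

**Remark 6.3.** For $p=\infty$ and $k\ge2$, every fixed order $m$ needs a power of $n$ equations. Apply the construction in the proof of (ii) with the finite exponent $p'=m$, for which $m<m_*$. The two signals have distance at least $1$ in $\ell_\infty$, also up to sign in (O). Their best $k$-term errors in $\ell_\infty$ are at most $(2\varepsilon)^{1/m}$, which gives the same contradiction.

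**Remark 6.4.** For $p=2$, $m=5$ and $k\ge2$ in (O), a direct argument gives an explicit exponent. The kernel of an $L\times E$ matrix with $E\ge L(1+1/\varepsilon)$ contains a vector with an entry $1$ and squared norm at most $1+\varepsilon$. One takes $P\mathbf e_i/P_{ii}$, where $P$ is the orthogonal projector onto the kernel and $P_{ii}\ge1-L/E$.

Let $\varepsilon=1/(16C^2)$ and $D=\lceil l(1+1/\varepsilon)\rceil$, and split the variables into blocks of sizes $D$ and $n-D$. If $n\ge2D^4$, choose such a vector $v_2$ in the second block with $f_{(3,1)}(\cdot,v_2)\equiv0$, which amounts to at most $lD^3$ linear equations. Then choose such a vector $v_1$ in the first block with $f_{(1,3)}(v_1,v_2)=0$. The signals $v_1\pm v_2$ contradict Lemma 2.4. Hence $n<2D^4$, and $l\ge c\,n^{1/4}/C^2$ for an absolute constant $c>0$.

## 7 Concluding Remarks

For every finite $p\ge1$, we have determined the tensor orders that give uniform $\ell_p$ instance optimality with $O(k\log(en/k))$ equations. Suitably designed tensor equations are strictly more powerful than linear ones in this respect. In (N) and (E), row diagonal tensors, for which the linearization of [9] is exact, attain every admissible order. At the critical order, and in the range of Theorem 1.1(iii), no tensor improves on their number of equations by more than a constant factor.

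Two quantitative questions remain open. First, we have not determined the best exponent in Theorem 1.1(ii), and the one given by the general proof is small. Second, we have proved the necessity of the logarithmic factor only for $m=m_*$ and $3\le k\le n^\gamma$. We do not know whether a fixed order above $m_*$ can improve on that factor when the measurements are exact.

## References

[1] I. Bárány, A generalization of Carathéodory's theorem, *Discrete Math.* 40 (1982) 141–152.

[2] B.J. Birch, Homogeneous forms of odd degree in a large number of variables, *Mathematika* 4 (1957) 102–105.

[3] T. Blumensath and M.E. Davies, Iterative hard thresholding for compressed sensing, *Appl. Comput. Harmon. Anal.* 27 (2009) 265–274.

[4] R. Brauer, A note on systems of homogeneous algebraic equations, *Bull. Amer. Math. Soc.* 51 (1945) 749–755.

[5] E.J. Candès and T. Tao, Decoding by linear programming, *IEEE Trans. Inf. Theory* 51 (2005) 4203–4215.

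[6] J. Chen and A. Maleki, Instance optimal sparse recovery from nonlinear observations: A unified framework, arXiv:2609.02120 (2026).

[7] A. Cohen, W. Dahmen and R. DeVore, Compressed sensing and best $k$-term approximation, *J. Amer. Math. Soc.* 22 (2009) 211–231.

[8] A. Cohen, R. DeVore, G. Petrova and P. Wojtaszczyk, Optimal stable nonlinear approximation, *Found. Comput. Math.* 22 (2022) 607–648; arXiv:2009.09907.

[9] Z. Deng and Z.-H. Huang, Sparse least squares solutions of tensor equations, *Pac. J. Optim.* 20 (2024) 645–665.

[10] V.L. Dol'nikov and R.N. Karasev, Dvoretzky type theorems for multivariate polynomials and sections of convex bodies, *Geom. Funct. Anal.* 21 (2011) 301–318.

[11] S. Foucart, A. Pajor, H. Rauhut and T. Ullrich, The Gelfand widths of $\ell_p$-balls for $0<p\le1$, *J. Complexity* 26 (2010) 629–640.

[12] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser/Springer, New York, 2013.

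[13] B. Gao, Y. Wang and Z. Xu, Stable signal recovery from phaseless measurements, *J. Fourier Anal. Appl.* 22 (2016) 787–808.

[14] A. Lampert, A. Snowden and T. Ziegler, Polynomial bounds for Birch's theorem, arXiv:2512.00697 (2025).

[15] X. Li, Z. Luo and Y. Chen, Sparse least squares solutions of multilinear equations, arXiv:2207.08128 (2022).

[16] A.S. Nemirovskii and S.M. Semenov, On polynomial approximation of functions on Hilbert space, *Mat. Sb.* 92 (1973) 257–281.

[17] A. Pełczyński, A property of multilinear operations, *Studia Math.* 16 (1957) 173–182.

[18] K.S. Sarkaria, Tverberg's theorem via number fields, *Israel J. Math.* 79 (1992) 317–320.
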